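# Exact penalization of pointwise state constraints and regularity of optimal switching surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a semilinear elliptic control problem in three dimensions in which the control takes two values, the area of the switching surface enters the cost, and the state must satisfy $|y|\le\delta$ on a compact set. For almost every $\delta$, all local solutions admit an exact penalization of the state constraint. For solutions with this property we prove that, inside the domain, the switching surface is a topological surface except at finitely many points. The coefficients need only be bounded and measurable. For such coefficients singular points do occur, and in dimension four or more the theorem is false. For the Laplacian, the surface is locally a Lipschitz graph outside a finite set. It fails to have a tangent plane exactly at those of its points that are atoms of the Lagrange multiplier, where it blows up to circular cones whose angle is given by the mass of the atom. If, in addition, the active set consists of nondegenerate points, there are no singularities.

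**Keywords:** optimal control, semilinear elliptic equations, pointwise state constraints, exact penalization, binary controls, perimeter regularization.

## 1. Introduction

Casas (2009) showed that exact penalization of pointwise state constraints can replace the Slater condition as a source of regularity. If the optimal value is stable with respect to the bound $\delta$, the constraint can be exchanged for the term $\rho(\|y\|_{C(K)}-\delta)^+$ in the cost. With a quadratic control cost, strict local solutions then belong to $H^1(\Omega)$. For smooth data and a finite active set they are even Lipschitz, although the adjoint state is unbounded. The stability notion comes from Clarke (1976) and from Bonnans and Casas (1995).

Stability, unlike the usual linearized Slater condition, makes sense when the set of controls is not convex. We use it here for controls with two values, regularized by the area of the surface across which they switch. This is the basic model of optimal design and of integer optimal control; see Ambrosio and Buttazzo (1993), Leyffer and Manns (2022), and Manns and Schiemann (2023). The question is whether the optimal surface remains regular when pointwise state constraints are imposed. We know of no earlier answer in three dimensions.

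Dimension three is critical. Switching the control in a ball of radius $r$ changes the area by an amount of order $r^2$, and it changes the maximum of the state by the same order. The penalty therefore has the same strength as the area at every scale, and the theory of almost minimal boundaries (Tamanini, 1982) does not apply.

The same difficulty appears in the optimality system, where the mean curvature of the surface is given by the adjoint state. Regularity of minimizers is known for curvature in $L^p(\Omega)$ with $p>n$ (Massari, 1974). For $p=n$ one has Hölder parametrizations (Paolini, 1998; Ambrosio and Paolini, 1999), but differentiability can fail (Gonzalez, Massari and Tamanini, 1993). Schätzle (2001) treats curvature given by a function in $W^{1,p}(\Omega)$ with $p>n/2$. Our adjoint state is the potential of a measure and in general belongs neither to $L^3$ nor to $W^{1,3/2}$. Moreover, an optimal set need not minimize the Lagrangian.

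For a local solution that admits an exact penalization, with multiplier $\mu$, we prove the following interior results.

- For bounded measurable coefficients and any compact $K$, the switching surface is a topological surface outside a finite set of atoms of $\mu$ (Theorem 2).
- For the Laplacian it is locally a Lipschitz graph outside a finite set, and it is differentiable at every point that is not an atom. At an atom $x$ on the surface, the blow-ups consist of circular cones of half-angle $\theta$, where $4\pi\cot\theta=(\beta-\alpha)|\mu(\{x\})|$ and $\alpha<\beta$ are the two control values (Theorem 3).
- For the Laplacian with $K=\bar\Omega$ and a continuous nonlinearity, the surface is $C^1$ outside a finite set, whose size is bounded explicitly by the penalty parameter (Theorem 4).
- For the Laplacian with nondegenerate active points, the surface avoids the support of $\mu$ and is $C^{2,\gamma}$ (Theorem 5). This is the counterpart of the Lipschitz theorem of Casas.

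We do not decide whether conical points actually occur for the Laplacian.

Section 2 states the problem, and Section 3 treats stability and the multiplier rule. Sections 4 to 6 contain the regularity theory. Section 7 shows by examples that the finite exceptional set and the restriction on the dimension in Theorem 2 are both necessary.

## 2. The control problem

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with Lipschitz boundary $\Gamma$. Fix real numbers $\alpha<\beta$ and put $\kappa=\beta-\alpha$. To a measurable set $E\subset\Omega$ we associate the control $u_E=\beta-\kappa\chi_E$ and the state $y_E$, which solves
$$Ay+a_0(x,y)=u_E\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$
Here $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$. Denoting by $P(E)$ the perimeter of $E$ in $\Omega$, we consider
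$$(\mathrm P_\delta)\qquad \min\ J(E)=P(E)+\int_Eg\,dx+\int_\Omega L(x,y_E)\,dx\quad\text{subject to}\quad |y_E|\le\delta\ \text{ on }K .$$

**(A1)** $a_0$ is a Carathéodory function of class $C^1$ in $y$, with $a_0(\cdot,0)\in L^\infty(\Omega)$ and $\partial_ya_0\ge0$. For $y$ in bounded sets, $\partial_ya_0$ is bounded and Lipschitz in $y$, uniformly in $x$.

**(A2)** $L$ is a Carathéodory function of class $C^1$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$, and $\partial_yL$ is bounded for $y$ in bounded sets. The function $g$ is Lipschitz, $K\subset\bar\Omega$ is compact and nonempty, and $\delta>0$.

We recall some facts from Stampacchia (1965) and Grüter and Widman (1982). For $0\le c\in L^\infty(\Omega)$, the Green function of $A+c$ is positive and continuous off the diagonal, and $G(x,z)\le C|x-z|^{-1}$. The functions $G(x,\cdot)$ are bounded in $W_0^{1,s}(\Omega)$ for $s<3/2$. The solution operator maps $W^{-1,4}(\Omega)$ continuously into $C(\bar\Omega)$. By the implicit function theorem, the solution of (2.1) is a $C^1$ function of its right-hand side between these two spaces.

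Taking for $c$ a difference quotient of $a_0$, we obtain
$$y_F(x)-y_E(x)=-\kappa\int_\Omega G(x,z)(\chi_F-\chi_E)(z)\,dz. \tag{2.2}$$
Hence
$$\|y_F-y_E\|_{C(\bar\Omega)}\le C|E\triangle F|^{2/3},\qquad \|y_F-y_E\|_{L^1(\Omega)}\le C|E\triangle F|. \tag{2.3}$$
By compactness in $BV(\Omega)$, problem $(\mathrm P_\delta)$ has a solution whenever it has a feasible set of finite perimeter.

Sets are identified up to null sets. For $E$ of finite perimeter, $\sigma$ denotes the area measure on the reduced boundary $\partial^*E\cap\Omega$, and $\nu$ is the outer normal. The tangential gradient and divergence are $\nabla_\tau$ and $\operatorname{div}_\tau$; see Maggi (2012). The *switching surface* is $M=\Omega\cap\operatorname{supp}\sigma$. We say that $E$ has mean curvature $h\in L^1_{loc}(\sigma)$ if
$$\int\operatorname{div}_\tau X\,d\sigma=\int h\,X\cdot\nu\,d\sigma\qquad\forall X\in C_c^\infty(\Omega;\mathbb R^3), \tag{2.4}$$
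and that $E$ is *stationary* if $h=0$. We use four classical results; see also Simon (1983).

**(R1)** (Michael and Simon, 1973.) If (2.4) holds, then $\|f\|_{L^2(\sigma)}\le C\int(|\nabla_\tau f|+|hf|)\,d\sigma$ for all $f\in C^1_c(\Omega)$.

**(R2)** (Allard, 1972.) If $h$ is bounded, the density $\lim_{r\to0}\sigma(B_r(x))/\pi r^2$ exists and is at least one on $M$. Near a point of density one, $M$ is a $C^{1,\gamma}$ surface, and it is $C^{2,\gamma}$ if $h\in C^{0,\gamma}$. If $h=0$, the ratio $\sigma(B_r(x))/r^2$ is nondecreasing, and it is constant only for cones with vertex $x$.

**(R3)** (Allard and Almgren, 1976.) The boundary of a stationary cone in $\mathbb R^3$ meets the unit sphere in a finite net of geodesic arcs, whose unit tangents add up to zero at each vertex.

**(R4)** (Reifenberg, 1960.) There is an absolute constant $\tau>0$ with the following property. If, near one of its points, a closed set is within Hausdorff distance $\tau r$ of a plane in every small ball $B_r$ centered on the set, then near that point it is a bi-Hölder image of a disc.

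## 3. Strongly stable problems

A feasible set $E$ of finite perimeter is a *local solution* if $J(E)=v_r(\delta)$ for some $r>0$, where
$$v_r(\delta')=\inf\{J(F):|E\triangle F|\le r,\ \|y_F\|_{C(K)}\le\delta'\}.$$

**Definition 1.** *A local solution $E$ is strongly stable if, for some such $r$ and some $\rho>0$, we have $v_r(\delta)-v_r(\delta')\le\rho(\delta'-\delta)$ for all $\delta'>\delta$ close to $\delta$.*

This is the definition of Casas (2009). By (2.3), $\|y_F\|_{C(K)}$ exceeds $\delta$ by as little as we wish when $r$ is small. So, after decreasing $r$, the definition is equivalent to the exact penalization
$$J(E)\le J(F)+\rho\,(\|y_F\|_{C(K)}-\delta)^+\qquad\text{if }|E\triangle F|\le r. \tag{3.1}$$

We put $K_\pm=\{x\in K:y_E(x)=\pm\delta\}$ and $K_\delta=K_+\cup K_-$. These are compact subsets of $\Omega$.

Given $X\in C_c^\infty(\Omega;\mathbb R^3)$, let $F_t$ be the image of $F$ under the flow of $X$. Since
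$$\frac{d}{dt}\int_{F_t}\psi\,dx=\int_{F_t}\operatorname{div}(\psi X)\,dx,$$
the map $t\mapsto u_{F_t}\in W^{-1,4}(\Omega)$ has a derivative that depends continuously on $(t,\chi_F)\in\mathbb R\times L^1(\Omega)$. The same is then true of $t\mapsto y_{F_t}\in C(\bar\Omega)$. At $t=0$ and $F=E$ this derivative is
$$z_X(x)=-\kappa\int_E\operatorname{div}\big(G(x,\cdot)X\big)\,dz, \tag{3.2}$$
where $G$ corresponds to $c=\partial_ya_0(\cdot,y_E)$.

**Proposition 1.** *1. For almost every $\delta$, all local solutions of $(\mathrm P_\delta)$ are strongly stable.*

*2. For every $\delta$, a local solution with $P(E)>0$ is strongly stable if $K_+$ or $K_-$ is empty.*

*Proof.* 1. Consider the closed $L^1$-balls with rational radii and centers in a countable dense family of sets. The optimal value of $(\mathrm P_\delta)$ restricted to one of these balls is monotone in $\delta$, so it is differentiable at almost every point where it is finite. Discard the countably many exceptional null sets. Any local solution is interior to one of the balls and optimal in it, and differentiability gives stability.

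2. We adapt Almgren's volume-fixing variations; see Maggi (2012). The case $K_\delta=\emptyset$ is trivial, so by symmetry assume $K_-=\emptyset\ne K_+$.

We claim that $z_X<0$ on $K_+$ for some $X$. Otherwise, separation gives a probability measure $\mu$ on $K_+$ that annihilates every $z_X$. Put $\varphi=\int G(x,\cdot)\,d\mu(x)$. Then $\int_E\operatorname{div}(\varphi X)\,dz=0$ for all $X$, so $\varphi\chi_E\in W^{1,1}(\Omega)$. Locally $\varphi\ge c>0$, and there $\chi_E=\min\{\varphi\chi_E/c,1\}$ is a Sobolev function. Thus $\chi_E$ is constant, which contradicts $P(E)>0$.

Now let $F$ be close to $E$ with $J(F)\le J(E)$, so that $P(F)$ is bounded. For small $t$ we have $\partial_ty_{F_t}\le-c<0$ near $K_+$, and on the rest of $K$ the constraint holds strictly. Hence $F_t$ is feasible for $t=(\|y_F\|_{C(K)}-\delta)^+/c$. It follows that $J(E)\le J(F_t)\le J(F)+Ct$, which is (3.1). ∎

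From here to the end of Section 6, $E$ is a strongly stable local solution. Constants may depend on the data and on $E$.

**Lemma 1.** *If $|E\triangle F|$ is small, then*
$$P(E)\le P(F)+C|E\triangle F|^{2/3}. \tag{3.3}$$
*Every $x_0\in\Omega\setminus K_-$ is the center of a ball $B$ such that*
$$P(E)\le P(F)+C_B|E\triangle F|\qquad\text{if }F\supset E\text{ and }E\triangle F\subset B. \tag{3.4}$$
*For $x_0\in\Omega\setminus K_+$ the same holds with $F\subset E$. Finally, for all $x$, all $t>0$, all Borel sets $D$ and $1\le p<2$,*
$$\sigma(B_t(x))\le Ct^2,\qquad\int_D|z-x|^{-p}\,d\sigma(z)\le C_p\,\sigma(D)^{1-p/2}. \tag{3.5}$$

*Proof.* Inequality (3.3) follows from (3.1) and (2.3).

If $F\supset E$, then $y_F\le y_E$, so only the lower bound can be violated. For $B$ small, (2.3) excludes a violation in the doubled ball $2B$. Outside $2B$, (2.2) gives $|y_F-y_E|\le C_B|E\triangle F|$. This proves (3.4), and the other case is symmetric.

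Taking $F=E\setminus B_t(x)$ in (3.3) gives the first bound in (3.5) for small $t$, and for large $t$ it is trivial. Consequently $\sigma(D\cap\{|z-x|^{-1}>s\})\le\min\{\sigma(D),Cs^{-2}\}$. Integrating against $ps^{p-1}ds$ gives the second bound. ∎

**Theorem 1.** *There is a measure $\mu=\mu^+-\mu^-$, with $\operatorname{supp}\mu^\pm\subset K_\pm$ and $\|\mu\|\le\rho$, such that $E$ has mean curvature $h=\kappa\varphi-g$. Here $\varphi$ is the adjoint state*
$$\varphi(z)=\int_KG(x,z)\,d\mu(x)+\int_\Omega G(x,z)\,\partial_yL(x,y_E)\,dx.$$
*In particular,*
$$|h(z)|\le C+C\int|z-x|^{-1}\,d|\mu|(x). \tag{3.6}$$

*Proof.* Let $\mathcal N$ be the convex, weakly* compact set of measures with the stated supports and norm bound. Put
$$\ell(X)=\int(\operatorname{div}_\tau X+gX\cdot\nu)\,d\sigma+\int_\Omega\partial_yL(x,y_E)\,z_X\,dx.$$
Differentiating (3.1) from the right along $E_t$ gives $\ell(X)+\max_{\mu\in\mathcal N}\int z_X\,d\mu\ge0$ for every $X$. By the minimax theorem, a single $\mu\in\mathcal N$ serves for all $X$. By linearity, $\ell(X)+\int z_X\,d\mu=0$.

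Apply the Gauss–Green formula to the truncations of $G(x,\cdot)$ in (3.2), and pass to the limit using (3.5). This gives $z_X(x)=-\kappa\int G(x,\cdot)X\cdot\nu\,d\sigma$. Fubini's theorem now yields (2.4). ∎

## 4. Finiteness of the singular set

**Theorem 2.** *Assume (A1) and (A2), and let $E$ be a strongly stable local solution. There is a finite set $\Sigma$ of atoms of $\mu$ such that $M$ is a bi-Hölder image of a disc near every point of $M\setminus\Sigma$. Moreover, $M\setminus\operatorname{supp}\mu$ is a $C^{2,\gamma}$ surface for some $\gamma>0$.*

The proof uses three lemmas.

**Lemma 2.** *There is $\eta_0\in(0,1)$ such that, if $B_{2R}(x)\subset\Omega$ and $|\mu|(B_{2R}(x))\le\eta_0$, then*
$$\|f\|_{L^2(\sigma)}\le C\|\nabla_\tau f\|_{L^1(\sigma)}\qquad\forall f\in C_c^1(B_{\eta_0R}(x)). \tag{4.1}$$
*If also $x\in M$, then $\sigma(B_t(x))\ge ct^2$ for $t\le\eta_0R$.*

*Proof.* For $D\subset B_{\eta_0R}(x)$, (3.5) and (3.6) give
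$$\int_D|h|\,d\sigma\le C\eta_0\,\sigma(D)^{1/2}+CR^{-1}\sigma(D)\le C\eta_0\,\sigma(D)^{1/2}.$$
Put $s_j=2^j\sigma(\{|f|>2^j\})^{1/2}$ for $j\in\mathbb Z$. Applying (R1) to smooth approximations of $\min\{(|f|-2^j)^+,2^j\}$, we get
$$s_{j+1}\le C\int_{\{2^j<|f|<2^{j+1}\}}|\nabla_\tau f|\,d\sigma+C\eta_0s_j .$$
The sum $\sum_js_j$ is finite, so the last term can be absorbed after summation if $\eta_0$ is small. Since $\|f\|_{L^2(\sigma)}\le C\sum_js_j$, (4.1) follows.

Radial test functions in (4.1) give $\sigma(B_t(x))^{1/2}\le C\frac{d}{dt}\sigma(B_t(x))$ for almost every $t$. If $x\in M$, the left-hand side is positive, and integration gives the lower bound. ∎

Call $F\subset\mathbb R^3$ *outward minimizing* if no bounded enlargement of $F$ lowers its perimeter. Let $\mathcal C$ be the class of sets $F$ of locally finite perimeter with two properties: $F$ satisfies (3.3), with the same constant, for all bounded modifications; and $F$ or its complement is outward minimizing. This class is invariant under translations and dilations.

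**Lemma 3.** *1. Let $E_j=(E-x_j)/r_j$ with $x_j\to x_0\in\Omega$ and $r_j\to0$, or let $E_j\in\mathcal C$. Then a subsequence converges in $L^1_{loc}$ to a set $E_\infty\in\mathcal C$, and*
$$\int\Psi(z,\nu_j)\,d\sigma_j\to\int\Psi(z,\nu_\infty)\,d\sigma_\infty\qquad\forall\Psi\in C_c(\mathbb R^3\times S^2). \tag{4.2}$$

*2. A stationary set in $\mathcal C$ with nonzero perimeter is a half-space.*

*Proof.* 1. Inequality (3.3) is scale invariant and gives local perimeter bounds, hence compactness. Let $F\triangle E_\infty\Subset B_R$ and put
$$F_j=(F\cap B_R)\cup(E_j\setminus B_R). \tag{4.3}$$
Along a subsequence and for almost every $R$, the area created on $\partial B_R$ tends to zero. Therefore
$$\limsup_jP(E_j;B_R)\le P(F;B_R)+C|F\triangle E_\infty|^{2/3}.$$
By lower semicontinuity, $E_\infty$ satisfies (3.3). The choice $F=E_\infty$ shows that the perimeters converge, and Reshetnyak's continuity theorem gives (4.2).

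Suppose that (3.4) holds at $x_0$, or that the $E_j$ are outward minimizing, and let $F\supset E_\infty$. Compute perimeters in a larger ball. We have $P(E_j)\le P(E_j\cup F_j)+o(1)$, so submodularity of the perimeter gives $P(E_j\cap F_j)\le P(F_j)+o(1)$. Since $E_j\cap F_j\to E_\infty$, we get $P(E_\infty)\le P(F)$. In the remaining case we argue with complements.

2. Let $F'$ be a limit of the sets $F/R_j$ with $R_j\to\infty$. By part 1 and (R2), $F'$ is a stationary cone in $\mathcal C$.

Suppose that the net in (R3) has a junction. Blowing up there gives a set in $\mathcal C$ bounded by at least three half-planes with a common edge. The wedges between them belong alternately to the set and to its complement. Since the tangents add up to zero, every wedge has angle less than $\pi$. Cutting off the edge of such a wedge along a long segment lowers the area. So neither the set nor its complement is outward minimizing, a contradiction.

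The net is therefore one great circle, and $F$ has density one at infinity. By (R2), $F$ is a cone about each of its boundary points, and so it is a half-space. ∎

We say that $E$ is *$\tau$-flat* in $B_r(x)$, with unit normal $e$, if two conditions hold. First, inside this ball, $E$ contains $\{(z-x)\cdot e<-\tau r\}$ and is disjoint from $\{(z-x)\cdot e>\tau r\}$. Second, $\int_{B_r(x)}|\nu-e|^2d\sigma\le\tau^2r^2$.

**Lemma 4.** *For every $\tau>0$ there is $\eta>0$ with the following property. If $x_0\in M$ and $|\mu|(\{x_0\})<\eta$, then there is $r_0>0$ such that $E$ is $\tau$-flat in $B_r(x)$ for all $x\in M\cap B_{r_0}(x_0)$ and $r\le r_0$.*

*Proof.* Otherwise there are $x_j\in M$ and $r_j>0$, with $jr_j\to0$ and $|\mu|(B_{jr_j}(x_j))\to0$, such that $E$ is not $\tau$-flat in $B_{r_j}(x_j)$. We may assume that $x_j$ converges in $\Omega$. Indeed, either the conclusion fails at a point that is not an atom, and we work near that point, or all points of failure lie in the compact set $K_\delta$.

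Let $E_\infty$ be the limit given by Lemma 3. The rescaled curvatures $h_j(z)=r_jh(x_j+r_jz)$ satisfy, by (3.5) and (3.6),
$$\int_{B_R}|h_j|\,d\sigma_j\le CR\,|\mu|(B_{jr_j}(x_j))+CR^2(j^{-1}+r_j)\to0 .$$
By (4.2), $E_\infty$ is stationary. The lower bound in Lemma 2 shows that the rescaled surfaces converge locally in Hausdorff distance to $\operatorname{supp}\sigma_\infty$, which therefore contains $0$. By Lemma 3, $E_\infty$ is a half-space. Together with (4.2), this gives $\tau$-flatness for large $j$, a contradiction. ∎

*Proof of Theorem 2.* Flatness places $M$ in a thin slab and forces it to meet every segment that crosses the slab. So Lemma 4 and (R4) apply, for a suitable $\eta$, at all points of $M$ outside $\Sigma=\{x\in M:|\mu|(\{x\})\ge\eta\}$. This set has at most $\rho/\eta$ points.

Near a point of $M\setminus\operatorname{supp}\mu$, the function $h$ is Hölder continuous. The density at that point is one, by the proof of Lemma 4, and (R2) applies. ∎

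## 5. Lipschitz regularity and conical points

In this section and the next, $A=-\Delta$. By the resolvent identity, $G(x,z)-(4\pi|x-z|)^{-1}$ is bounded when one of the variables stays in a compact subset of $\Omega$, uniformly for bounded $c$. Hence
$$h(z)=\int\frac{d\lambda(x)}{|z-x|}+O(1),\qquad\lambda=\frac{\kappa}{4\pi}\mu. \tag{5.1}$$
A *blow-up* of $E$ at $x$ is an $L^1_{loc}$ limit of sets $(E-x)/r_j$ with $r_j\to0$.

**Theorem 3.** *Let $A=-\Delta$ and let $E$ be a strongly stable local solution.*

*1. If $x\in M$ and $\mu(\{x\})>0$, then every blow-up of $E$ at $x$ is a union of $N(x)\ge1$ circular cones, whose closures meet only at the origin. Their half-angle $\theta$ satisfies*
$$\cot\theta=\frac{\beta-\alpha}{4\pi}\,|\mu(\{x\})|.$$
*If $\mu(\{x\})<0$, the same holds for the complement of $E$.*

*2. Near every point of $M$ outside a finite set of atoms, $E$ is the subgraph of a Lipschitz function. At such points the blow-up is unique, and $N(x)=1$ if $x$ is an atom.*

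*3. If $x\in M$ and $\mu(\{x\})=0$, then $M$ has a tangent plane at $x$. Near $x$ it is a graph over this plane, with a Lipschitz constant that tends to zero as the neighborhood shrinks. In particular, every relatively open part of $M$ without atoms is of class $C^1$.*

The error made in comparing $M$ with a plane at scale $r$ is of order $|\lambda|(B_r(x))$. This need not be summable over dyadic scales. We compare $M$ instead with a cone whose angle depends on the scale. The error then involves only the increments of the mass, which are summable.

For $|e|=1$ and $m\in\mathbb R$, let
$$s_{e,m}(z)=z\cdot e+m\,|z-(z\cdot e)e|.$$
The set $\{s_{e,m}<0\}$ has mean curvature $m/|z|$. For $m>0$ it is a circular cone with $\cot\theta=m$. Put
$$m(x,r)=\lambda(B_r(x)),\qquad d(x,r)=r+\int_{z\ne x}\min\Big\{\frac{|z-x|}r,\frac r{|z-x|}\Big\}\,d|\lambda|(z).$$
Summing geometric series gives
$$\sum_{j\ge0}d(x,2^{-j}r)\le2r+C\int\min\Big\{1,\frac r{|z-x|}\Big\}\,d|\lambda|(z). \tag{5.2}$$
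After rescaling $B_r(x)$ to $B_1$, and $h$ accordingly, we have for every $R>1$
$$\big\|h-m(x,r)/|z|\big\|_{L^{3/2}(\sigma;\,1/R<|z|<R)}\le C_R\,d(x,r). \tag{5.3}$$
To see this, split the integral in (5.1) according to the position of the pole $p$. For $|p|<1/(2R)$, use $\big||z-p|^{-1}-|z|^{-1}\big|\le C_R|p|$. For $|p|>2R$, use $|z-p|^{-1}\le2/|p|$. The remaining poles have total mass at most $2R\,d(x,r)$, and (3.5) applies to them.

*Proof of part 1.* Let $x=0$ and $m=\lambda(\{0\})>0$; the other sign is symmetric. Testing (2.4) with $X=\psi z$, where $\psi=(\max\{|z|,t\}^{-2}-r^{-2})^+$, gives
$$2\int_{B_r\setminus B_t}\frac{(z\cdot\nu)^2}{|z|^4}\,d\sigma=\frac{2\sigma(B_r)}{r^2}-\frac{2\sigma(B_t)}{t^2}+\int h\psi\,z\cdot\nu\,d\sigma .$$
Since $\int_{B_s}|h|\,d\sigma\le Cs$, the right-hand side equals $\int_{B_r\setminus B_t}h\,z\cdot\nu\,|z|^{-2}d\sigma+O(1)$.

Let $r_j=2^{-j}r$, with $r$ chosen so that the spheres $\partial B_{r_j}$ are $\sigma$-null, and let $t$ be one of these radii. On each shell $B_{r_j}\setminus B_{r_{j+1}}$ replace $h$ by $m(0,r_j)/|z|$. By (5.2) and (5.3), the total error is bounded. Since $z/|z|^3$ is divergence free, what remains is
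$$\sum_jm(0,r_j)(\omega_{j+1}-\omega_j),$$
where $\omega_j\in[0,4\pi]$ is the solid angle of $E\cap\partial B_{r_j}$. The sequence $m(0,r_j)$ has bounded variation, so summation by parts bounds this sum independently of $t$. Thus $\int_{B_r}(z\cdot\nu)^2|z|^{-4}d\sigma<\infty$.

By (4.2), any blow-up $E_\infty$ satisfies $z\cdot\nu=0$, so it is a cone. By (5.3), it has mean curvature $m/|z|$ away from the origin. Its blow-ups at boundary points $z\ne0$ are nontrivial stationary sets of $\mathcal C$, hence half-spaces. By (R2), its boundary is a regular surface away from the origin.

Consequently $E_\infty\cap S^2$ is bounded by finitely many disjoint closed curves of geodesic curvature $m$. These are circles of angular radius $\theta$, with $E_\infty$ on their convex side. Each component of $E_\infty\cap S^2$ is therefore the complement of disjoint discs larger than a hemisphere. There is room for only one such disc, so the components are caps.

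Let $N\ge0$ be the number of circles. The limit points of the continuous function $r\mapsto3r^{-3}\int_0^r\sigma(B_t)\,dt$ as $r\to0$ form an interval, and each has the form $N\pi\sin\theta$. So $N$ is the same for all blow-ups. Finally, take $x_j\in M\setminus\{0\}$ with $x_j\to0$ and blow up at the scales $|x_j|$. Since $|\mu|(B_{|x_j|/2}(x_j))\to0$, Lemma 2 gives $N\ge1$. ∎

For the other two parts, let $\varepsilon(x,r)$ be the least $\varepsilon\ge0$ for which there is a unit vector $e=e(x,r)$ with the following property. In the shell $r/2<|z-x|<2r$, the set $E$ contains $\{s_{e,m}(z-x)<-\varepsilon r\}$ and is disjoint from $\{s_{e,m}(z-x)>\varepsilon r\}$, where $m=m(x,r)$.

Consecutive shells overlap, and $|m(x,r)-m(x,r/2)|\le2d(x,r)$. So, as long as these two masses lie in $[-1,1]$,
$$|e(x,r)-e(x,r/2)|\le C\big(\varepsilon(x,r)+\varepsilon(x,r/2)+d(x,r)\big), \tag{5.4}$$
with an absolute constant. The next lemma follows the linearization scheme used by Allard and Almgren (1981) for the uniqueness of tangent cones.

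**Lemma 5.** *There are $k\in\mathbb N$ and $\tau_0,C_0>0$ with the following property. Let $x\in M$ and $B=B_{2^{k+3}r}(x)\subset\Omega$. Suppose that $E$ is $\tau_0$-flat in every ball contained in $B$ and centered on $M$, and that $|m(x,r)|+d(x,r)\le\tau_0$. Then*
$$\varepsilon(x,r)\le\frac1{4k+2}\max_{|i|\le k}\varepsilon(x,2^ir)+C_0\,d(x,r). \tag{5.5}$$

*Proof.* Fix $k$, to be chosen at the end, and suppose that no $\tau_0$ and $C_0$ exist. Write $\bar\varepsilon$ for the maximum in (5.5). We obtain a sequence of pairs $(x,r)$, whose index we omit, along which
$$\tau,\ m,\ \bar\varepsilon,\ d/\bar\varepsilon\to0,\qquad\varepsilon(x,r)>\bar\varepsilon/(4k+2).$$
Here $\tau$ is the flatness parameter.

Rescale and rotate so that $x=0$, $r=1$ and $e(x,r)=e_3$. Write $z=(z',z_3)$, $s=z_3+m|z'|$ and $\xi=\nabla s/|\nabla s|$. By (5.4), far enough along the sequence, $E$ agrees with $\{s<0\}$ in the shell $2^{-k-1}<|z|<2^{k+1}$, except in the layer
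$$|s|\le C_1\bar\varepsilon\,|z|\,(1+|\log|z||), \tag{5.6}$$
where $C_1$ is absolute.

Let $D=\{2^{-k}<|z'|<2^k\}\subset\mathbb R^2$. For $U\Subset D$, the symbol $\int_U\cdots d\sigma$ denotes integration over the part of $M$ in this layer with $z'\in U$. In Steps 1 to 3, constants may depend on $k$ and $U$.

For smooth $\psi$, put $\Delta_M\psi=\operatorname{div}_\tau\nabla\psi-h\,\nu\cdot\nabla\psi$. By (2.4),
$$\int\nabla_\tau\psi\cdot\nabla_\tau\zeta\,d\sigma=-\int\zeta\,\Delta_M\psi\,d\sigma \tag{5.7}$$
for test functions $\zeta$. We have $D^2s=m\,b\otimes b/|z'|$, where $b$ is a unit vector orthogonal to $\xi$. Also $|z|=|\nabla s|\,|z'|+O(|s|)$. It follows that
$$|\Delta_Ms|\le C\big(|\nu-\xi|^2+|m|\bar\varepsilon+\big|h-m/|z|\big|\big). \tag{5.8}$$

*Step 1. $T(U):=\int_U|\nu-\xi|^2d\sigma\le C\bar\varepsilon^2$ for every $U\Subset D$.*

Let $U\Subset U'\Subset U''\Subset D$. Where $\nu_3>0$ we have $|\nu-\xi|\le C|\nabla_\tau s|$.

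Let $z\in\partial^*E$ lie over $U$, with $\nu_3(z)\le0$. For a small fixed $t_0$, consider the flatness normals of the balls $B_t(z)$ with $t=2^{-i}t_0$. The first is close to $e_3$, consecutive ones differ by $O(\tau)$, and for large $i$ they are within $O(\tau)$ of $\nu(z)$. One of them therefore satisfies $|e\cdot e_3|\le1/4$. On the corresponding ball, flatness and (3.5) give
$$\int_{B_t(z)}|\nabla_\tau s|^2d\sigma\ge ct^2\ge c'\sigma(B_{5t}(z)).$$
By Vitali's covering lemma, $T(U)\le C\int_{U'}|\nabla_\tau s|^2d\sigma$.

Now use (5.7) with $\psi=s$ and the test function $\zeta^2s$, where $\zeta$ is a cutoff. By (5.3), (5.6) and (5.8),
$$T(U)\le C\bar\varepsilon^2+C\bar\varepsilon\,T(U'').$$
Since $T$ is bounded, two applications of this inequality prove the claim.

In particular $\big\||\nu-\xi|^2\big\|_{L^{3/2}}=O(\bar\varepsilon^{4/3})$, and so, over every $U\Subset D$,
$$\|\Delta_Ms\|_{L^{3/2}(\sigma)}=o(\bar\varepsilon). \tag{5.9}$$

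*Step 2. The harmonic limit.*

Let $f(z')=\int(\chi_E-\chi_{\{s<0\}})\,dz_3$, the integral being taken across the layer. For $\zeta\in C_c^\infty(D)$ and $i=1,2$, the Gauss–Green formula gives
$$\int\zeta\nu_3\,d\sigma=\int\zeta\,dz',\qquad\int f\,\partial_i\zeta\,dz'=\int\zeta\,(\nu_i-\nu_3\partial_is)\,d\sigma. \tag{5.10}$$
Both $\nu_i-\nu_3\partial_is$ and $-(\nabla_\tau s)_i$ are equal to $\nu_i-\xi_i+O(|m||\nu-\xi|+|\nu-\xi|^2)$. By Step 1, $f/\bar\varepsilon$ is bounded in $BV_{loc}(D)$. By (5.7) and (5.9),
$$\int f\,\Delta\zeta\,dz'=-\int\nabla_\tau s\cdot\nabla\zeta\,d\sigma+o(\bar\varepsilon)=o(\bar\varepsilon).$$
So a subsequence of $f/\bar\varepsilon$ converges in $L^1_{loc}(D)$ to a harmonic function $w$. By (5.6), $|w|\le Ck|z'|$ with an absolute constant $C$.

*Step 3. $\psi:=s/\bar\varepsilon-w(z')$ tends to zero uniformly on the part of $M$ over any $U\Subset D$.*

For almost every $z'$, the vertical section of $E$ is a finite union of intervals whose endpoints are the points of $\partial^*E$ over $z'$. If there is only one endpoint in the layer, then $s=f(z')$ at that point. Otherwise $\nu_3<0$ at one of the endpoints. By Step 1, the set of such $z'\in U$ has measure tending to zero.

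By (5.10), the part of $M$ over a Borel set $Z\subset U$ has area at most $|Z|+\int_U(1-\nu_3)\,d\sigma=|Z|+o(1)$. Since $\psi$ is bounded, it follows that $\|\psi\|_{L^2(\sigma)}\to0$ locally.

Next, $\Delta_Mw=-D^2w(\nu,\nu)-h\,\nu\cdot\nabla w$ tends to zero locally in $L^{3/2}(\sigma)$, by Step 1 and (5.3). By (5.9), so does $\Delta_M\psi$.

The mass of $|\mu|$ in the shell tends to zero, so (4.1) holds there on balls of a fixed radius. On these balls it implies $\|\zeta\|_{L^q(\sigma)}\le C_q\|\nabla_\tau\zeta\|_{L^2(\sigma)}$ for all $q<\infty$. Moser's iteration, applied to (5.7), then bounds the supremum of $|\psi|$ on $M$ in a smaller ball by
$$C\big(\|\psi\|_{L^2(\sigma)}+\|\Delta_M\psi\|_{L^{3/2}(\sigma)}\big).$$
This proves the claim.

*Step 4. Conclusion.*

With $t=|z'|$, the angular Fourier coefficients of $w$ have the form $A_0+B_0\log t$ and $A_lt^l+B_lt^{-l}$, $l\ge1$. Use $|w|\le Ckt$ at the two innermost and the two outermost dyadic radii. This gives
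$$|A_0|+|B_0|\le Ck^22^{-k},\qquad|A_l|\le Ck\,2^{k(1-l)},\qquad|B_l|\le Ck\,2^{-k(1+l)}.$$
Hence there is $p\in\mathbb R^2$ with $|w-p\cdot z'|\le C_2k^22^{-k}$ for $1/4\le t\le4$, where $C_2$ is absolute.

Let $e$ be the unit vector in the direction $(-\bar\varepsilon p,1)$. Since $m\to0$, we have $s_{e,m}=s-\bar\varepsilon\,p\cdot z'+o(\bar\varepsilon)$. By Step 3,
$$|s_{e,m}|\le(C_2k^22^{-k}+o(1))\,\bar\varepsilon\qquad\text{on }M\cap\{1/2<|z|<2\}.$$
On each side of this thinner layer $\chi_E$ is constant, so the same quantity bounds $\varepsilon(x,r)$. Choosing $k$ with $C_2k^22^{-k}<1/(4k+2)$ gives a contradiction. ∎

*Proof of parts 2 and 3 of Theorem 3.* Fix a small $\tau>0$, and let $\eta$ be given by Lemma 4. Let $x_0\in M$ satisfy $|\mu|(\{x_0\})<\eta$ and $|\lambda|(\{x_0\})<\tau$. This excludes only finitely many atoms.

Take $r$ small and $x\in M\cap B_r(x_0)$. Write $\varepsilon_j,d_j,m_j,e_j$ for the quantities at $(x,2^{-j}r)$. By Lemma 4 and (5.2), uniformly in $x$,
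$$\varepsilon_j+|m_j|\le C\tau\quad(j\ge-k),\qquad\sum_{j\ge0}d_j\le C\tau .$$
For $\tau$ small, Lemma 5 applies for all $j\ge0$. Summing (5.5) gives
$$\sum_{j=0}^l\varepsilon_j\le\frac12\sum_{j=-k}^{l+k}\varepsilon_j+C\tau .$$
Hence $\sum_j\varepsilon_j\le C\tau$, and by (5.4) also $\sum_j|e_j-e_{j+1}|\le C\tau$. So $e_j$ converges to a vector $e(x)$, and the only blow-up at $x$ is $\{s_{e(x),\lambda(\{x\})}<0\}$.

Moreover, for all such $x$, all the vectors $e_j$ lie within $C\tau$ of the flatness normal $e_*$ of $B_{4r}(x_0)$. Given $x,x'\in M\cap B_{r/2}(x_0)$, use the shell about $x$ that contains $x'$. We obtain
$$|(x-x')\cdot e_*|\le C\tau\,|x-x'|.$$
By flatness, $M$ meets every segment in the direction $e_*$ that crosses the slab. So near $x_0$ it is a graph with Lipschitz constant $C\tau$, and $E$ lies below it. This proves part 2. If $\mu(\{x_0\})=0$, then $\tau$ can be taken arbitrarily small, which proves part 3. ∎

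## 6. The switching surface and the active set

Feasibility of the state restricts the possible cones.

**Theorem 4.** *Let $A=-\Delta$ and $K=\bar\Omega$, let $a_0$ be continuous, and let $E$ be a strongly stable local solution. Then the set $\Sigma$ of atoms of $\mu$ on $M$ satisfies*
$$\#\Sigma\le\frac{\sqrt2}{4\pi}(\beta-\alpha)\rho,$$
*and $M\setminus\Sigma$ is a $C^1$ surface. At each point of $\Sigma$ we have $N(x)\ge3$.*

*If in addition $\alpha<a_0(x,\delta)$ and $a_0(x,-\delta)<\beta$ in $\Omega$, then $M\setminus\Sigma$ does not meet the active set and is of class $C^{2,\gamma}$.*

*Proof.* Let $x_0\in M\cap K_+$; the case of $K_-$ is symmetric. The function $\delta-y_E$ is nonnegative, vanishes at $x_0$, and has bounded Laplacian. By Harnack's inequality it is $O(|x-x_0|^2)$. Along a suitable blow-up sequence, the functions $r_j^{-2}(\delta-y_E)(x_0+r_jz)$ therefore converge to a function $W$ with
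$$0\le W\le C|z|^2,\qquad\Delta W=\beta-a_0(x_0,\delta)-\kappa\chi_{E_\infty}.$$

Let $Y$ be a spherical harmonic of degree two, and put $c(t)=\int_{S^2}W(t\omega)Y(\omega)\,d\omega$. Since $E_\infty$ is a cone,
$$c''+\frac2tc'-\frac6{t^2}c=q,\qquad q=-\kappa\int_{E_\infty\cap S^2}Y\,d\omega.$$
Thus $c=\frac q5t^2\log t+c_1t^2+c_2t^{-3}$, and the growth bound forces $q=0$.

Suppose that $x_0$ is an atom, and let $b_1,\dots,b_N$ be the unit axes of the cones. The integral of $Y$ over the $i$-th cap is $\pi\cos\theta\sin^2\theta\,Y(b_i)$. Hence $\sum_iY(b_i)=0$ for all $Y$, which means
$$\sum_ib_i\otimes b_i=\frac N3I.$$
It follows that $N\ge3$, and that the axes are orthonormal if $N=3$. Among any four unit vectors, two have inner product at least $-1/3$. Since the closed caps are disjoint, in both cases $\cos2\theta>-1/3$, that is, $\cot\theta>1/\sqrt2$. Theorem 3 and $\|\mu\|\le\rho$ give the bound on $\#\Sigma$ and the $C^1$ regularity.

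If $x_0$ is not an atom, we may assume $E_\infty=\{z_3<0\}$. By Liouville's theorem, $W-\frac\kappa2(z_3^+)^2$ is a quadratic form with Laplacian $\alpha-a_0(x_0,\delta)$. It is nonnegative on a half-space, hence everywhere, so $\alpha\ge a_0(x_0,\delta)$. The additional assumption excludes this. Thus $M\cap K_\delta=\Sigma$, and Theorem 2 gives the last assertion. ∎

**Theorem 5.** *Let $A=-\Delta$ and let $E$ be a strongly stable local solution. Suppose that $x_0\in K_\delta$ is nondegenerate, in the sense that for some $c>0$*
$$\delta-|y_E(x)|\ge c|x-x_0|^2\qquad\text{for all }x\in K\text{ near }x_0. \tag{6.1}$$
*Then $x_0\notin M\cap\operatorname{supp}\mu$. If all active points are nondegenerate, in particular if $K$ is finite, then $M$ is a $C^{2,\gamma}$ surface without singular points.*

*Proof.* The point $x_0$ is isolated in $K_\delta$, so it suffices to show that it is not an atom lying on $M$. Suppose that it is, say with $m=\lambda(\{x_0\})>0$. Let $E_\infty$ be a blow-up along radii $r_j$.

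For small $f\in C_c^\infty(\partial E_\infty\setminus\{0\})$, let $F$ be the set bounded by the normal graph of $f$. Let $a(f)$ be the resulting change of area, and put
$$V_f(z)=\int\frac{(\chi_F-\chi_{E_\infty})(p)}{|z-p|}\,dp.$$
The functional $a(f)-mV_f(0)$ is critical at $f=0$. On the cone, the principal curvatures are $0$ and $m/|z|$, and $\partial_\nu|z|=0$. So the second variation is
$$\int\Big(|\nabla_\tau f|^2-\frac{m^2}{|z|^2}f^2\Big)\,d\sigma_\infty .$$
For $f=\phi(\log|z|)$ this is a positive multiple of $\int_{\mathbb R}(\phi'^2-m^2\phi^2)$. It is therefore negative definite on subspaces of arbitrarily large dimension.

The functions $1/|z|$ and $z_i/|z|^3$, $i=1,2,3$, are linearly independent on the cone. So the map $f\mapsto(V_f(0),\nabla V_f(0))\in\mathbb R^4$ has a surjective derivative at $0$. Restrict it to a finite-dimensional space on which this remains true and which contains a negative subspace of dimension five. Near $0$, its zero set is a manifold whose tangent space contains a negative direction. Hence there are arbitrarily small $f$ in this space with
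$$V_f(0)=0,\qquad\nabla V_f(0)=0,\qquad a(f)<0.$$
The function $V_f$ is uniformly small and harmonic in a fixed neighborhood of $0$. We can therefore also require $\frac\kappa{4\pi}|V_f(z)|\le c|z|^2$ on $\mathbb R^3$.

Insert $F$ into the rescalings of $E$ as in (4.3), and scale back. The resulting sets $F_j$ satisfy $J(F_j)=J(E)+a(f)r_j^2+o(r_j^2)$. By (2.2), uniformly in $\Omega$,
$$y_{F_j}(x)-y_E(x)=-\frac\kappa{4\pi}r_j^2\,V_f\Big(\frac{x-x_0}{r_j}\Big)+o(r_j^2).$$
Near $x_0$, (6.1) absorbs the first term. Away from $x_0$ that term is $o(r_j^2)$, because $V_f$ vanishes at infinity. So the constraint violation is $o(r_j^2)$, which contradicts (3.1). The last assertion follows from Theorem 2. ∎

## 7. Two examples

In both examples $\Omega$ is the unit ball, $\alpha=0$, $\beta=1$ and $L=0$. We use the following construction.

Let $\mu\ge0$ be a measure with compact support in $K\cap\Omega$, and let $\varphi$ be its Green potential. Let $E$ minimize
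$$I(F)=P(F)+\int_F(g-\varphi)\,dx.$$
Choose $\bar y\in H^1_0(\Omega)$ with $A\bar y\in L^\infty(\Omega)$, $|\bar y|\le\delta$ on $K$, and $\bar y=\delta$ on $\operatorname{supp}\mu$. Put $a_0(x,y)=u_E(x)-A\bar y(x)$. Then $y_E=\bar y$, and for every $F$,
$$J(F)-J(E)\ge\int\varphi\,(\chi_F-\chi_E)\,dx=-\int(y_F-\delta)\,d\mu\ge-\|\mu\|\,(\|y_F\|_{C(K)}-\delta)^+ .$$
So $E$ is a strongly stable global solution of $(\mathrm P_\delta)$.

**Proposition 2.** *There is a problem satisfying (A1) and (A2), with discontinuous coefficients $a_{ij}$ and $K=\{0\}$, for which the double cone $E=\{z\in\Omega:2|z'|^2<z_3^2\}$ is a strongly stable global solution. Thus the set $\Sigma$ in Theorem 2 cannot always be taken empty.*

*Proof.* Write $z=r\omega$ with $|\omega|=1$, and let $\xi_0$ be the unit vector in the direction $(z',-z_3/2)$. A computation gives
$$\operatorname{div}\xi_0=\frac{|z|^2}{2(|z'|^2+z_3^2/4)^{3/2}}=\frac{k_0(\omega)}r .$$
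The function $k_0$ is smooth and positive, and it takes a constant value $m$ on $\partial E$. The function $b(\omega)=\xi_0\cdot\omega$ is negative in $E$, positive outside, and has simple zeros.

Choose $\epsilon>0$ such that $k=k_0-\epsilon b>0$. The map $T(z)=z/(r+k(\omega)(1-r))$ is a bi-Lipschitz map of $\Omega$ onto itself. Let $A$ have the coefficient matrix $|\det DT|\,DT^{-1}DT^{-\top}$. By a change of variables, the Green potential of the mass $4\pi$ at the origin is
$$\varphi=\frac1{|T|}-1=k(\omega)\Big(\frac1r-1\Big).$$

The field $\xi=\xi_0-b(\omega)z$ satisfies $|\xi|\le1$, is tangent to $\Gamma$, and equals $\nu$ on the cone. Hence $P(F)\ge\int_F\operatorname{div}\xi\,dz$, with equality for $F=E$.

Take the Lipschitz function $g=-m+\Lambda rb$. Since $\operatorname{div}\xi=k_0/r-3b$,
$$\operatorname{div}\xi+g-\varphi=\Big(\frac\epsilon r+\Lambda r\Big)b+(k-3b-m).$$
The last term is $O(|b|)$, and $\epsilon/r+\Lambda r\ge2\sqrt{\epsilon\Lambda}$. For large $\Lambda$ the whole expression has the sign of $b$, so $E$ minimizes $I$. It remains to apply the construction with $A\bar y=1$ and $\delta=\bar y(0)$. ∎

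**Proposition 3.** *In every dimension $n\ge4$ there is a problem $(\mathrm P_\delta)$, with $A=-\Delta$, $K=\bar\Omega$ and data satisfying (A1) and (A2), that has a strongly stable global solution whose switching surface has positive $n$-dimensional Lebesgue measure.*

*Proof.* Let $\{x_j\}$ be dense in $B_{1/2}$, and let $\mu$ consist of masses $m_j>0$ at these points. Take $g=1$, and let $E$ minimize $I$. Since $I(E)\le I(\emptyset)=0$, we have $|E|\le\int\varphi\,dx\le C\|\mu\|$. Choose $\|\mu\|$ so small that $|E|<|B_{1/2}|$.

If $E$ had measure zero in a neighborhood of some $x_j$, adding $B_t(x_j)$ to $E$ would change $I$ by at most $Ct^{n-1}-cm_jt^2$. This is negative for small $t$, because $n\ge4$. Hence $E$ has positive measure in every open subset of $B_{1/2}$.

It follows that every point of $B_{1/2}$ at which $E$ has density zero belongs to $M$. Thus $|M|\ge|B_{1/2}|-|E|>0$. Apply the construction with $\delta=1$ and a function $\bar y\in C_c^\infty(\Omega)$ such that $0\le\bar y\le1$ and $\bar y=1$ on $B_{1/2}$. ∎
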